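# Semantic Constellations for Implicit Semantic-aware Communication: Endpoint Entropy and the Cost of Polysemy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semantic constellation sends each knowledge entity as one modulation symbol and leaves error correction to a receiver that knows how the source user reasons. We ask what signal-to-noise ratio (SNR) keeps the interpreted entity within a bounded semantic distance of the true one, however large the knowledge graph and however long the reasoning path. The relevant quantity is the *endpoint entropy* $h$ of the reasoning policy, which can be far smaller than its causal entropy. No encoder works below SNR $e^h-1$. We prove that a constellation, with no memory at the encoder, attains this limit whenever the graph has a faithful Euclidean embedding. It also attains the limit on every Cayley graph, where $h$ is the Avez entropy. The construction represents an entity by several layers of its likely origins and projects this representation afresh in each slot. On expanders the limit can be out of reach. If every entity belongs to two categories of size $d$, and the categories form a Ramanujan graph of large girth, the best constellation needs an SNR of order exactly $d^{2/3}$. An encoder with memory needs order $d^{1/2}$, and independent Gaussian labels need at least order $d$.

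**Index Terms:** Semantic communication, semantic constellation, multi-layer representation, asymptotic entropy, joint source-channel coding.

## I. Introduction

In Shannon's architecture, the encoder collects many source symbols, discards what the destination does not need, and protects the rest. Each of these steps uses memory.

Xiao, Sun, Shi and Niyato [1] proposed a different design. Each entity of a knowledge graph is mapped to a point of a two-dimensional *semantic constellation*, in which related entities lie close together. An interpreter learns the reasoning policy of the source user and uses it to repair corrupted entities. Their experiments show large gains in symbol error rate. They also argue that the remaining errors are mild, because an entity tends to be confused with a related one.

This argument raises a question. If nearby entities are acceptable, the destination need not learn which of several reasoning paths was taken between the same two entities. An encoder with memory can discard that choice. A constellation sees one entity at a time, so it cannot tell whether the current entity is a detour. *Can a constellation nevertheless avoid paying for the detours?*

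We show that the answer depends on the global geometry of the knowledge graph. Our contributions are the following.

1. *Necessary conditions:* Every encoder needs capacity at least the endpoint entropy $h$. For policies that may repeat an entity, a constellation near this limit must place related entities close together. If $h>0$, it must also change from slot to slot (Theorem 1).

2. *Optimal constellations:* Fresh random projections of a smooth embedding attain the limit (Theorem 2). A multi-layer representation built by backward reasoning provides such an embedding on every Cayley graph (Theorem 3). This includes Cayley graphs with no coarse embedding in Hilbert space.

3. *The cost of polysemy:* Expansion forces a strict loss (Theorem 4). For entities that belong to two categories, we determine the optimal SNR up to an absolute constant factor (Theorem 5). Its gap in decibels from the Shannon limit is unbounded, and so is its gain over independent labels.

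Section II discusses earlier work. Sections III and IV set up the problem, and Section V states the results. Section VI evaluates examples, and Section VII concludes. Proofs are in the appendices.

## II. Related Work

**Semantic Communication:** The constellation in [1] is trained with the TransE loss [2]. Later work learns constellations that reflect semantic importance or similarity [3], [4], puts semantic priors into channel decoders [5], or proves block coding theorems under logical fidelity criteria [6]. We know of no threshold theorem for entity-by-entity modulation under a graph distance.

**Real-time Coding:** Using source redundancy for error correction, with the source entropy rate as the threshold, goes back to Hellman [7]. Tree and anytime codes [8], [9] allow tracking over unbounded horizons. The closest result is due to Sahai and Mitter [9]. For scalar linear systems, their observer samples the state once per block and sends a long random label of its quantization bin. Our use of fresh labels, and our analysis from the last time two paths were close, follow this tradition. Our encoder, however, cannot hold a sample for a block, and Theorem 5 shows that this restriction can change the threshold.

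**Random Walks and Embeddings:** Asymptotic entropy on groups was introduced by Avez [10] and developed in [11], [12]. Berger and Peres [13] study the different problem of detecting the trail of a walk in a random scenery. Our backward construction is a finite, quantitative relative of the amenability of the Poisson boundary [14], [15]. Bounding total variation by entropy increments is a known device [11], [16]. Definition 3 is an averaged form of the unit-vector description of coarse embeddability [17]. Lemma 4 is in the spirit of the edge-vertex entropy inequalities for processes on trees [18], [19].

## III. System Model

We consider the error-correcting use of the interpreter in [1], after the policy has been learned exactly. Logarithms are natural.

1. **Knowledge graph:** The entities form a connected countable graph. Two entities are adjacent when a relation joins them in either direction. Degrees are at most $\Delta-1$, so a ball of radius $r$ contains at most $\Delta^r$ entities. The semantic distance $\Gamma(x,y)$ is the graph distance.

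2. **Source user:** The reasoning path $X_0,X_1,\ldots$ is a Markov chain with policy $\pi$, where $\pi(x,y)=0$ if $\Gamma(x,y)>1$. The explicit entity $X_0$ has finite support and is known to the interpreter.

3. **Constellation:** In slot $t=1,\ldots,J$, the destination receives
$$Y_t=\theta_t(X_t)+Z_t,$$
where $\theta_t$ maps entities to $\mathbb C$ and the noise is i.i.d. $\mathcal{CN}(0,1)$. The maps are fixed before $X_0$ is drawn. They satisfy $\frac1J\sum_t\mathbb E|\theta_t(X_t)|^2\le P$. We write $C=\log(1+P)$.

4. **Interpreter:** The estimate $\hat X_t$ is a function of $X_0,Y_1,\ldots,Y_t$.

The constellation in [1] does not depend on $t$. Theorem 1 explains why we allow this dependence.

## IV. Endpoint Entropy and Problem Formulation

### A. Endpoint Entropy

A *source* is a sequence of graphs, policies, initial laws and path lengths, indexed by $N$. The bound $\Delta$ is common to all of them, and $J\to\infty$. We suppress the index $N$.

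Let $T$ be uniform on $\{0,\ldots,J-1\}$ and independent of the path, so that the law of $X_T$ is the occupancy measure. Put
$$H_n=H(X_{T+n}\mid X_T)=-\mathbb E\log\pi^n(X_T,X_{T+n}).$$
Then $H_1$ is the causal entropy per step, with the next entity as the action.

**Definition 1.** A source has *endpoint entropy* $h$ if
$$\lim_{n\to\infty}\limsup_{N\to\infty}\mathbb E\left|-\tfrac1n\log\pi^n(X_T,X_{T+n})-h\right|=0.\tag{1}$$

All sources below are assumed, or shown, to satisfy (1).

**Example 1 (Cayley sources).** Let the entities be the elements of a finitely generated group, with the generators as relations. Let $X_t=g_1\cdots g_t$, where the $g_i$ are i.i.d. with a law $\mu$ supported on the generators, their inverses and the identity. The Shannon theorem for random walks [11], [12] states that $-\frac1n\log\mu^{*n}(X_n)$ converges in $L^1$ to the Avez entropy $h=\lim_nH(\mu^{*n})/n$. Thus (1) holds.

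### B. Problem Formulation

The symbol error rate at tolerance $R$ is
$$\varepsilon_R=\frac1J\sum_{t=1}^J\Pr\big(\Gamma(X_t,\hat X_t)>R\big).$$

**Definition 2.** An SNR $P$ is *achievable* if for every $\varepsilon>0$ there is an $R$ such that, for all large $N$, some constellation and interpreter have $\varepsilon_R\le\varepsilon$. The infimum of achievable SNRs is $P^*$.

The tolerance may depend on $\varepsilon$, but not on the size of the graph or the length of the path.

## V. Semantic Constellation Design and Its Limits

### A. Necessary Conditions

Call a policy *$\alpha$-lazy*, for $0<\alpha<1$, if $\pi(x,x)\ge\alpha$ for all $x$. Define the *relation energy* of a constellation by
$$\mathcal E=\frac1J\sum_{t=1}^J\mathbb E\left[1-e^{-|\theta_t(X_t)-\theta_t(X_{t-1})|^2/4}\right].$$
It is small when related entities are close on the scale of the noise.

**Theorem 1.**

1. Every achievable $P$ satisfies $C\ge h$. This remains true if the channel inputs may depend on the whole path.
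2. Let the policies be $\alpha$-lazy. If a sequence of schemes with power $P$ has $\limsup_N\varepsilon_R\le\varepsilon$ for some fixed $R$, then
$$\alpha\limsup_N\mathcal E\le C-h+\varepsilon\log\Delta.$$
3. Let the policies be $\alpha$-lazy. If $P$ is achievable with maps $\theta_t$ that do not depend on $t$, then
$$P\ge(1-\alpha)\big(e^{h/(1-\alpha)}-1\big).$$
For $h>0$, this bound is strictly larger than $e^h-1$.

*Proof:* Given in Appendix A.

Part 2 supports the design principle of [1]. Although the tolerance $R$ is arbitrary, a nearly optimal constellation must make adjacent entities nearly indistinguishable in a single slot.

### B. Constellations from Smooth Embeddings

**Definition 3.** A source is *smoothly embeddable* if for every $\delta>0$ there is a $D$ such that, for all large $N$, there are real unit vectors $u(x)\in\ell^2$ with
$$\mathbb E\|u(X_{T+1})-u(X_T)\|^2\le\delta,\qquad \langle u(x),u(y)\rangle\le\delta\ \text{ whenever }\Gamma(x,y)>D.$$

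Given such vectors, draw i.i.d. $g_{t,k}\sim\mathcal{CN}(0,1)$ and set
$$\theta_t(x)=\sqrt P\sum_kg_{t,k}u_k(x).\tag{2}$$

**Theorem 2.** Every smoothly embeddable source has $P^*=e^h-1$. The limit is approached by realizations of (2).

*Proof:* Given in Appendix B.

**Corollary 1.** Suppose there are maps $x\mapsto\tilde x$ into a Hilbert space with
$$\mathbb E\|\tilde X_{T+1}-\tilde X_T\|^2\le K,\qquad\|\tilde x-\tilde y\|\ge\varrho(\Gamma(x,y)),$$
where $K$ and $\varrho$ do not depend on $N$, and $\varrho(r)\to\infty$. Then $P^*=e^h-1$.

*Proof:* The Gaussian kernel is positive definite, so there are unit vectors with $\langle u(x),u(y)\rangle=\exp(-\delta\|\tilde x-\tilde y\|^2/(2K))$. They satisfy Definition 3. ∎

A TransE embedding with bounded relation vectors and bounded residuals satisfies the first condition. The second says that the embedding is faithful at large distances. Lattices and trees satisfy both for every policy. For a tree, map each entity to the indicator vector of its path to the root.

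### C. Multi-layer Representation by Backward Reasoning

When no embedding is given, we can try to build one from the policy. Let $b_i(x)$ be the conditional law of $X_T$ given $X_{T+i}=x$. If this event has probability zero, let $b_i(x)$ be the point mass at $x$. Thus layer $i$ describes an entity by where the user probably was $i$ steps earlier. Combine $k$ layers as
$$u(x)=\Big(\frac1k\sum_{i=0}^{k-1}b_i(x)\Big)^{1/2},\tag{3}$$
where the square root is taken coordinatewise.

**Theorem 3.** For $k\le J$, the unit vectors (3) are orthogonal whenever $\Gamma(x,y)>2k$, and
$$\mathbb E\|u(X_{T+1})-u(X_T)\|^2\le\sqrt{\frac{2H(X_T\mid X_{T+k})}{k}}+\frac2k+\frac{2k}J.\tag{4}$$
If, in addition,
$$\liminf_N\frac{H(X_J)-H(X_0)}J\ge h,\tag{5}$$
then the source is smoothly embeddable and $P^*=e^h-1$.

*Proof:* Given in Appendix C.

For a Cayley source, (5) holds by the definition of the Avez entropy.

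**Corollary 2.** Every Cayley source has $P^*=e^h-1$, where $h$ is its Avez entropy.

No assumption on the group is needed. In particular, the corollary covers Gromov's groups with no coarse embedding in Hilbert space [20].

### D. Expanders and the Cost of Polysemy

Call a source *$\gamma$-expanding*, for $\gamma>0$, if its paths are stationary and
$$\mathbb E|f(X_1)-f(X_0)|^2\ge\gamma\,\mathbb E|f(X_0')-f(X_0)|^2$$
for all real functions $f$. Here $X_0'$ is an independent copy of $X_0$.

**Theorem 4.** For an $\alpha$-lazy, $\gamma$-expanding source, every achievable $P$ satisfies
$$\log(1+P)\ge h+\frac{\alpha\gamma h^2}{(11+\sqrt{2P})^2}.$$
In particular, $P^*>e^h-1$ if $h>0$.

*Proof:* Given in Appendix D.

To see how large the loss can be, we use an observation from [1]: a low-layer entity often belongs to several higher-layer concepts, as when one person is both an actor and a president.

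Fix $d\ge3$. Take a sequence of connected $d$-regular bipartite Ramanujan graphs with girth tending to infinity. Thus all adjacency eigenvalues other than $\pm d$ have absolute value at most $2\sqrt{d-1}$. Such sequences exist whenever $d-1$ is a prime congruent to $1$ modulo $4$ [21].

Call the vertices *categories* and the edges *entities*. Two entities are related when they share a category. The user starts at a uniform entity. At each step, the user picks one of the two categories of the current entity by a fair coin, and then a uniform entity in that category. We call this the *two-category source*.

**Theorem 5.** For the two-category source, the following hold.

1. The endpoint entropy is $h=\frac{d-2}{2d}\log(d-1)$. For causal encoders with memory, the threshold is $e^h-1\asymp d^{1/2}$.
2. For constellations,
$$e^{-4}d^{2/3}\le1+P^*\le(4d)^{2/3}.$$
3. Suppose all labels $\theta_t(x)$ are independent $\mathcal{CN}(0,P)$, and the error rate is averaged over their draw. Then achievability requires $1+P\ge e^{-3}d$.

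*Proof:* Given in Appendix E.

The upper bound in part 2 comes from a simple multi-layer constellation. It sends a label of one category on the real axis and a label of the other on the imaginary axis.

The exponent has the following explanation. Half of the time, the user passes through an entity from one category to the other, and the whole symbol is useful. Otherwise the user stays in one category, and only information about that category is useful. The encoder does not know which category this is, so it can devote only about half of the symbol to it. Hence $\frac34C$ must cover $h\approx\frac12\log d$.

For large $N$, neighborhoods of any fixed radius in this source are those of a Cayley graph of $\mathbb Z_d*\mathbb Z_d$. By Corollary 2, the threshold on that Cayley graph has order $d^{1/2}$. The optimal SNR therefore cannot be read off from local statistics such as degrees.

## VI. Numerical Result

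The table evaluates Corollary 2 for uniform policies. The last column is the SNR at which capacity equals the causal entropy. All entries come from closed formulas.

| Knowledge graph | $h$ | $P^*$ | $e^{H_1}-1$ |
|---|---|---|---|
| Lattice $\mathbb Z^3$ | $0$ | $-\infty$ dB | $6.99$ dB |
| 3-regular tree | $\frac13\log2$ | $-5.85$ dB | $3.01$ dB |
| 4-regular tree | $\frac12\log3$ | $-1.35$ dB | $4.77$ dB |
| 4-regular tree, repeating with probability $\frac12$ | $\frac14\log3$ | $-5.00$ dB | $4.77$ dB |

## VII. Conclusion

Entity-by-entity modulation attains the Shannon limit for bounded semantic distance on faithfully embeddable graphs and on all Cayley graphs. For the two-category source, it loses a factor of order exactly $d^{1/6}$ in SNR.

We have not given a necessary and sufficient condition for $P^*=e^h-1$. Our constellations may depend on the target error rate, and our interpreter uses exhaustive search. The constants in Theorems 4 and 5 are not optimized.

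## Appendix A: Proof of Theorem 1

Write $Y=(Y_1,\ldots,Y_J)$ and
$$\bar I=\frac1J\sum_{t=1}^JI(Y_t;X_t),\qquad\bar I_c=\frac1J\sum_{t=1}^JI(Y_t;X_{t-1},X_{t+1}).$$
The power constraint and concavity give $\bar I\le C$.

For $0\le o<n\le J$, let $S_o$ consist of $X_0$ and all $X_t$ with $t\le J$ and $t\equiv o\pmod n$. Put
$$\mathcal I_n=\frac1{nJ}\sum_{o=0}^{n-1}I(S_o;Y\mid X_0).$$

### A. Key Lemmas

**Lemma 1.** For every encoder, with or without memory, and every interpreter,
$$\mathcal I_n\ge\frac{H_n}n-\varepsilon_R\log\Delta-\frac{\log2+R\log\Delta}n-\frac{n\log\Delta}J.$$

**Lemma 2.** For every constellation of power at most $P$, we have $\mathcal I_n\le\bar I_c+C/n$.

### B. Proof of Lemma 1

By the Markov property,
$$\sum_oH(S_o\mid X_0)\ge\sum_{t=0}^{J-n}H(X_{t+n}\mid X_t)\ge JH_n-n^2\log\Delta.$$
Consecutive members of $S_o$ are within distance $n$. Apply the chain rule, revealing for each member whether $\Gamma(X_t,\hat X_t)>R$. This gives
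$$\sum_oH(S_o\mid X_0,Y)\le J\big(\log2+R\log\Delta+\varepsilon_R\,n\log\Delta\big).$$
Subtract and divide by $nJ$. ∎

### C. Proof of Lemma 2

Since $S_o$ contains $X_0$,
$$I(S_o;Y\mid X_0)\le I(S_o;Y)\le\sum_tI(S_o,Y_1,\ldots,Y_{t-1};Y_t).$$
If $t\not\equiv o$, then $(S_o,Y_1,\ldots,Y_{t-1})$ is a function of $(X_s)_{s\ne t}$ and earlier noise. It is therefore independent of $Y_t$ given $(X_{t-1},X_{t+1})$, and the term is at most $I(Y_t;X_{t-1},X_{t+1})$. If $t\equiv o$, the term is at most $I(Y_t;X_t)$. Sum over $o$. ∎

### D. Proof of Theorem 1

Suppose $\limsup_N\varepsilon_R\le\varepsilon$ for a fixed $R$. Lemma 1 and (1) give
$$\liminf_n\liminf_N\mathcal I_n\ge h-\varepsilon\log\Delta.\tag{6}$$
For constellations, Lemma 2 then gives
$$\liminf_N\bar I_c\ge h-\varepsilon\log\Delta.\tag{7}$$

*Part 1.* Every encoder has $\mathcal I_n\le C$. Use (6) and let $\varepsilon\to0$.

*Part 2.* Fix $x\ne y$ and put $p_{xy}=\Pr(X_{t-1}=x,X_t=y)$. The triple $(X_{t-1},X_t,X_{t+1})$ takes each of the values $(x,x,y)$ and $(x,y,y)$ with probability at least $\alpha p_{xy}$. Hence the law of $X_t$ given the context $(x,y)$ is a mixture that contains the uniform law on $\{x,y\}$ with weight
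$$2\alpha p_{xy}/\Pr(X_{t-1}=x,X_{t+1}=y).$$

Mutual information is at least the cutoff rate [22]. For two equiprobable points at distance $s$, it is therefore at least
$$-\log\frac{1+e^{-s^2/4}}2\ge\frac{1-e^{-s^2/4}}2.$$
Mutual information is also nonnegative and concave in the input law. Thus
$$\alpha\mathcal E\le\frac1J\sum_tI(Y_t;X_t\mid X_{t-1},X_{t+1})=\bar I-\bar I_c\le C-\bar I_c.$$
Now apply (7).

*Part 3.* Write $\pi=\alpha\,\mathrm{Id}+(1-\alpha)\pi'$. Generate the path using i.i.d. coins $B=(B_1,\ldots,B_J)$ that choose between a forced repeat and a step of $\pi'$.

The law of $S_o$ given $(X_0,B)$ depends on $B$ only through the numbers of forced repeats between consecutive sampling times. Hence
$$I(S_o;B\mid X_0)\le(J/n+1)\log(n+1).$$

Given $B$, the forced repeats split the slots into $L$ runs with constant input, where $\mathbb EL\le1+(1-\alpha)J$. A matched filter reduces each run to one channel use with the same total energy. Let $W$ be the expected total energy given $B$. The function $L\log(1+W/L)$ is jointly concave and increasing, so
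$$I(S_o;Y\mid X_0,B)\le\mathbb E\Big[L\log\Big(1+\frac WL\Big)\Big]\le J(1-\alpha)\log\Big(1+\frac P{1-\alpha}\Big)+o(J).$$
The sum of these two bounds dominates $I(S_o;Y\mid X_0)$. By (6), with $\varepsilon\to0$,
$$h\le(1-\alpha)\log\big(1+P/(1-\alpha)\big).$$
The comparison with $e^h-1$ follows from strict convexity of the exponential. ∎

## Appendix B: Proof of Theorem 2

### A. Key Lemma

The following lemma turns a test on windows of fixed length into an interpreter for paths of any length.

**Lemma 3.** Fix $P,\eta>0$. Suppose that for every $\beta>0$ there are $n\ge3/\eta$ and $D'$ such that the following objects exist for all large $N$.

- Random maps $\theta_1,\ldots,\theta_J$, independent of each other, of the path and of the noise, with every $\theta_t(x)\sim\mathcal{CN}(0,P)$.
- For $0\le t\le J-n$, a set $\mathcal A_t$ of pairs of entities at distance at most $n$, determined by $(\theta_s,Y_s)_{t<s\le t+n}$.

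Suppose they satisfy:

**(a)** $\frac1J\sum_{t=0}^{J-n}\Pr\big((X_t,X_{t+n})\notin\mathcal A_t\big)\le\beta$.

**(b)** Conditionally on the path, for every $t$ and every $a$ with $\Gamma(a,X_t)>D'$, the expected number of $b$ with $(a,b)\in\mathcal A_t$ is at most $e^{-\eta n}$.

Then every $P'>P$ is achievable.

### B. Proof of Lemma 3

We may assume $D'\ge2n$. Put $\tau=\eta/(2\eta+2\log\Delta)$.

*The interpreter.* Write $t=o+jn$ with $0\le o<n$. A *chain* is a sequence $a_0,\ldots,a_j$ with $\Gamma(a_0,X_0)\le n$ and $\Gamma(a_{l-1},a_l)\le n$ for all $l$. Its step $l$ is *rejected* if $(a_{l-1},a_l)\notin\mathcal A_{o+(l-1)n}$. A chain is *plausible* if, for every $m\le j$, at most $\tau m$ of its last $m$ steps are rejected. The interpreter outputs the last entity of some plausible chain, or $X_0$ if there is none.

*The true chain is usually plausible.* Fix $o$ and put $x_l=X_{o+ln}$. Call $j$ bad if $x_0,\ldots,x_j$ is not plausible. Each bad $j$ ends an interval of steps in which the rejected fraction exceeds $\tau$. Select such an interval for the largest bad $j$, and repeat to its left. The selected intervals are disjoint and cover all bad indices.

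The number of bad indices is therefore at most $1/\tau$ times the number of rejected true steps. Summing over $o$ and using (a), the expected fraction of bad times is at most $\beta/\tau$.

*Plausible chains usually end near the truth.* Condition on the path. For a plausible chain, let $i$ be the last index with $\Gamma(a_i,x_i)\le D'$. It exists because $\Gamma(a_0,x_0)\le2n$. Suppose that
$$\Gamma(a_j,x_j)>R:=D'+2nm_0.$$
Then $m=j-i-1\ge m_0$. Moreover, $a_{i+1}$ is within $D'+2n$ of $x_{i+1}$, and each of the last $m$ steps starts at an entity to which (b) applies.

For fixed $m$, we count the possible tails $a_{i+1},\ldots,a_j$. There are at most $\Delta^{D'+2n}$ starting points and at most $2^m$ choices for the set of rejected steps. A rejected step has at most $\Delta^n$ continuations. Tests on disjoint windows are independent given the path, so each accepted step contributes a factor of at most $e^{-\eta n}$. The expected number of tails is at most
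$$\Delta^{D'+2n}\,2^m\Delta^{\tau nm}e^{-(1-\tau)\eta nm}=\Delta^{D'+2n}\big(2e^{-\eta n/2}\big)^m\le\Delta^{D'+2n}2^{-m}.$$
Choose $m_0$ so that the sum over $m\ge m_0$ is at most $\beta$. This choice does not depend on $N$. The mean of $\varepsilon_R$ over the random maps is then at most $\beta+\beta/\tau$.

*Fixing the maps.* The power of a realization is an average of $J$ independent variables with mean $P$ and second moment at most $2P^2$. It is at most $P'$ with probability tending to one. With probability at least $\frac12$, the error rate is at most $2(\beta+\beta/\tau)$. For large $N$, some realization has both properties. Since $\beta$ is arbitrary, $P'$ is achievable. ∎

### C. Proof of Theorem 2

By Theorem 1, it suffices to verify the hypotheses of Lemma 3 when $C>h$. Put $\eta=(C-h)/4$ and use the maps (2).

Let $\phi$ and $\psi$ be the densities of $\mathcal{CN}(0,1)$ and $\mathcal{CN}(0,1+P)$. Define
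$$\ell(z,y)=\log\frac{\phi(y-z)}{\psi(y)}=C-|y-z|^2+\frac{|y|^2}{1+P}.\tag{8}$$
Let $\mathcal A_t$ consist of the pairs $(a,b)$ such that
$$\pi^n(a,b)\ge e^{-n(h+\eta)}\quad\text{and}\quad\sum_{s=t+1}^{t+n}\ell(\theta_s(b),Y_s)\ge n(C-\eta).\tag{9}$$

*Condition (a).* By (1), if $n$ is large and then $N$ is large, the true pair fails the first test with average probability at most $\beta/3$.

Given the path, the terms in the second test for $b=X_{t+n}$ are independent. They have means $C-P\|u(X_s)-u(X_{t+n})\|^2$. The last two terms in (8) are exponential variables with means at most $1+4P$ and $1$, so each standard deviation is at most $2+4P$.

The triangle inequality and Cauchy–Schwarz give
$$\frac1J\sum_{t=0}^{J-n}\sum_{s=t+1}^{t+n}\mathbb E\|u(X_s)-u(X_{t+n})\|^2\le n^3\delta.$$
Allow a loss of $n\eta/2$ in the conditional mean and a deviation of $n\eta/2$ from it. By the Markov and Chebyshev inequalities, the second test fails with average probability at most
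$$\frac{2Pn^2\delta}\eta+\frac{4(2+4P)^2}{n\eta^2}.$$
Choose $n\ge3/\eta$ large and then $\delta$ small, so that each term is at most $\beta/3$ and $(1-\delta)^{-2}\le e^\eta$.

*Condition (b).* Take $D'=D+2n$, with $D$ from Definition 3. Suppose $\Gamma(a,X_t)>D'$ and $\pi^n(a,b)>0$. Then $\kappa=\langle u(b),u(X_s)\rangle\le\delta$ for every $s$ in the window.

Let $M_\rho$ be the density of a standard bivariate normal law with correlation $\rho$, relative to the product of its marginals. Mehler's expansion in orthonormal Hermite polynomials gives
$$\int M_\rho M_{\rho'}=\sum_{k\ge0}(\rho\rho')^k=\frac1{1-\rho\rho'},$$
where the integral is with respect to the product law.

After normalization, $e^\ell$ is a product of two copies of $M_\rho$, one for each real dimension, with $\rho^2=P/(1+P)$. Given the path, the two dimensions are independent. In each of them, $\theta_s(b)$ and $Y_s$ have correlation $\kappa\rho$. Therefore
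$$\mathbb E\big[e^{\ell(\theta_s(b),Y_s)}\mid\text{path}\big]=(1-\kappa\rho^2)^{-2}\le e^\eta.$$
By Markov's inequality, $b$ passes the second test with probability at most $e^{-n(C-2\eta)}$. At most $e^{n(h+\eta)}$ entities pass the first test. The product of these bounds is $e^{-\eta n}$. ∎

## Appendix C: Proof of Theorem 3

The law $b_i(x)$ is supported within distance $i$ of $x$. This proves orthogonality.

*Proof of (4).* Put $W_i=X_{T+i}$. This is a Markov chain with kernel $\pi$, so
$$\mathbb E\,D_{\rm KL}\big(b_i(W_i)\,\|\,b_{i+1}(W_{i+1})\big)=H(W_0\mid W_{i+1})-H(W_0\mid W_i).$$
The right side telescopes. The Pinsker and Jensen inequalities give
$$\frac1k\sum_{i=0}^{k-1}\mathbb E\|b_i(W_i)-b_{i+1}(W_{i+1})\|_1\le\sqrt{\frac{2H(W_0\mid W_k)}k}.$$
The laws of $(W_i,W_{i+1})$ and $(W_0,W_1)$ differ by at most $i/J$ in total variation. Replacing the former by the latter changes the left side by at most $2k/J$.

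Finally, $(\sqrt a-\sqrt b)^2\le|a-b|$ and a shift of index give
$$\|u(x)-u(y)\|^2\le\frac2k+\frac1k\sum_{i=0}^{k-1}\|b_i(x)-b_{i+1}(y)\|_1.$$
This proves (4).

*Smooth embeddability.* Fix $k$. The laws of $W_0$ and $W_k$ are mixtures with a common component of weight $1-k/J$. Their other components, each of weight $1/J$, are the laws of $X_0,\ldots,X_{k-1}$ and of $X_J,\ldots,X_{J+k-1}$, respectively.

The entropy of a mixture is at least the average entropy of its components. It exceeds that average by at most the entropy of the weights, which here tends to zero. Also, $|H(X_{s+i})-H(X_s)|\le i\log\Delta$. Hence, by (5),
$$H(W_k)-H(W_0)\ge\frac kJ\big(H(X_J)-H(X_0)\big)-o(1)\ge kh-o(1).$$
It follows that
$$H(W_0\mid W_k)=H_k-H(W_k)+H(W_0)\le H_k-kh+o(1).$$
By (1), the right side of (4) tends to zero as $N\to\infty$ and then $k\to\infty$. Thus Definition 3 holds with $D=2k$, and Theorem 2 applies. ∎

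## Appendix D: Proof of Theorem 4

Let $X_t'$ be an independent copy of $X_t$. Put
$$v_t=\mathbb E\big[1-e^{-|\theta_t(X_t)-\theta_t(X_t')|^2/4}\big],\qquad\bar v=\frac1J\sum_tv_t.$$
For $a,b\in\mathbb C$,
$$\int\big(\sqrt{\phi(y-a)}-\sqrt{\phi(y-b)}\big)^2dy=2\big(1-e^{-|a-b|^2/4}\big).$$
Apply the expansion inequality to $f(x)=\sqrt{\phi(y-\theta_t(x))}$ and integrate over $y$. This gives $\mathcal E\ge\gamma\bar v$.

Fix $t$, and write $U=\theta_t(X_t)$ and $P_t=\mathbb E|U|^2$. There is a point $a$ with $\mathbb E[1-e^{-|U-a|^2/4}]\le v_t$. Let $F=\{|U-a|>2\}$ and $p=\Pr(F)$. Since $1-e^{-s}\ge\frac12\min(s,1)$,
$$p\le2v_t,\qquad\mathbb E\big[|U-a|^2\,1_{F^c}\big]\le8v_t.$$
Reveal $1_F$ and apply the Gaussian capacity bound on $F$ and on $F^c$. Using $H(1_F)\le2\sqrt p$ and $\log(1+s)\le\min(s,\sqrt s)$, we obtain
$$I(Y_t;X_t)\le2\sqrt p+8v_t+\sqrt{pP_t}\le\sqrt{v_t}\,\big(11+\sqrt{2P_t}\big).$$
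By Cauchy–Schwarz,
$$\bar I_c\le\bar I\le\sqrt{\mathcal E/\gamma}\,\big(11+\sqrt{2P}\big).$$
Combine this with (7) and part 2 of Theorem 1, and let $\varepsilon\to0$. ∎

## Appendix E: Proof of Theorem 5

### A. Key Lemma

**Lemma 4.** Let $(V,V')$ be a uniform directed edge of a connected $d$-regular bipartite Ramanujan graph. Let $\theta$ be any complex function of the undirected edge, with mean square $P$. If $Y=\theta(\{V,V'\})+Z$ with independent $Z\sim\mathcal{CN}(0,1)$, then
$$2I(Y;V)\le\log(1+P)+\frac{1+P}d+9.$$

### B. Proof of Lemma 4

*A tail bound under the prior.* Let $A,B$ be vertex sets of densities $a,b$. Each of the eigenvalues $\pm d$ contributes at most $ab$ to the spectral expansion of $\Pr(V\in A,V'\in B)$. Thus
$$\Pr(V\in A,V'\in B)\le2ab+2\sqrt{ab/d}.$$

Let $r\ge0$ be a function on vertices with mean one, and let $\Lambda>0$. For $i\in\mathbb Z$, put
$$a_i=\Pr(2^{i-1}<r(V)\le2^i),\qquad c_i=\Pr(r(V)>\Lambda2^{-i}).$$
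Then $\sum_i2^ia_i\le2$ and $c_i\le2^i/\Lambda$. Summing a geometric series inside the expectation also gives $\sum_i2^{-i}c_i\le2/\Lambda$. By Cauchy–Schwarz,
$$\Pr\big(r(V)r(V')>\Lambda\big)\le\sum_i\Big(2a_ic_i+2\sqrt{a_ic_i/d}\Big)\le\frac4\Lambda+\frac4{\sqrt{d\Lambda}}.\tag{10}$$

*Passing to the posterior.* Let $p$ be the density of $Y$, and put $M(y)=\phi(0)/p(y)$. Given $Y=y$, the law of $(V,V')$ has density at most $M=M(y)$ relative to its prior.

Since $\theta$ ignores orientation, $V$ and $V'$ have the same posterior density $r_y$ relative to the uniform law. Hence
$$2I(Y;V)=\mathbb E\log\big(r_Y(V)r_Y(V')\big).$$
For $s\ge0$, apply (10) to $r_y$ with $\Lambda=e^s\max(M,M^2/d)$. The posterior probability that $r_y(V)r_y(V')>\Lambda$ is at most $8e^{-s/2}$. Also,
$$\int_0^\infty\min(1,8e^{-s/2})\,ds=2+2\log8<6.2.$$
With $m=\log M(Y)$, we conclude that
$$2I(Y;V)\le\mathbb Em+\mathbb E(m-\log d)^++6.2.\tag{11}$$

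*Using the power constraint.* We have
$$m-C=\log\frac{\psi(Y)}{p(Y)}+\frac{|Y|^2}{1+P}.$$
The first term has nonpositive mean. Its positive part has mean at most $1/e$, because $\log^+x\le x/e$. The second term has mean one. Therefore $\mathbb Em\le C+1$ and
$$\mathbb E(m-\log d)^+\le1+\frac1e+(C-\log d)^+\le1+\frac1e+\frac{1+P}d.$$
Substitute into (11). ∎

### C. Proof of Theorem 5

Let $V_t$ be the category used in the step from $X_{t-1}$ to $X_t$. Then $X_0,V_1,X_1,V_2,\ldots$ is a Markov chain, and both $V_t$ and $V_{t+1}$ are categories of $X_t$. The sequence $(V_t)$ is a random walk whose kernel $K$ stays put with probability $\frac12$ and moves to each neighbor with probability $\frac1{2d}$.

*Part 1.* Consider the same policy on the edges of the $d$-regular tree, started at a fixed edge. This is the Cayley source on $\mathbb Z_d*\mathbb Z_d$ whose step is uniform in a uniformly chosen factor.

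On the tree, given $V_1$, the distance from $V_1$ to $V_{n+1}$ has mean $\frac{d-2}{2d}n+o(n)$. Given also this distance, $V_{n+1}$ is uniform on a sphere. A sphere of radius $r\ge1$ has $d(d-1)^{r-1}$ vertices, and $|H(X_n)-H(V_{n+1})|\le\log d$. The Avez entropy is therefore
$$h=\frac{d-2}{2d}\log(d-1)\ge\frac12\log d-\frac12.\tag{12}$$
For fixed $n$ and large girth, $\pi^n(X_T,X_{T+n})$ has the same law on the finite graph as on the tree. Thus (1) holds with this $h$.

For each value of $X_0$, fix a covering map from the tree that sends the root edge to $X_0$. An encoder with memory lifts the path causally and uses the constellation of Corollary 2. The interpreter projects its estimate, which does not increase distances. This achieves every $P>e^h-1$, and Theorem 1 gives the converse.

*Part 2, lower bound.* The event $\{V_{t+1}=V_t\}$ has probability $\frac12$ and is independent of $(V_t,X_t,Y_t)$. By data processing,
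$$I(Y_t;X_{t-1},X_{t+1})\le I(Y_t;V_t,V_{t+1})=\tfrac12I(Y_t;V_t)+\tfrac12I(Y_t;X_t).\tag{13}$$
We may assume $1+P\le d$. The category $V_t$ and the other category of $X_t$ form a uniform directed edge, so Lemma 4 applies in every slot. Its bound is increasing and concave in the power. Hence
$$\frac1J\sum_tI(Y_t;V_t)\le\frac C2+5.$$
By (7) and (13), every achievable $P$ in this range satisfies $h\le\frac34C+\frac52$. With (12), this gives $C\ge\frac23\log d-4$.

*Part 2, upper bound.* Suppose $C>\frac23\log(4d)$, and define $\eta>0$ by
$$2\eta=\tfrac34C-\log2-\tfrac12\log d.$$
For every slot and category, draw an independent $\xi_t(v)\sim\mathcal N(0,P/2)$. For an entity with left category $v$ and right category $v'$, put
$$\theta_t(\{v,v'\})=\xi_t(v)+\mathrm i\,\xi_t(v').$$
Let $\ell_t(v)$ be the log density ratio of $\mathcal N(\xi_t(v),\frac12)$ to $\mathcal N(0,\frac{1+P}2)$. Evaluate it at $\operatorname{Re}Y_t$ for a left category and at $\operatorname{Im}Y_t$ for a right category.

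For a category sequence $\mathbf v=(v_1,\ldots,v_{n+1})$, define
$$Q(\mathbf v)=\frac12\prod_{j=1}^nK(v_j,v_{j+1}),\qquad L_t(\mathbf v)=\sum_{j=1}^n\ \sum_{w\in\{v_j,v_{j+1}\}}\ell_{t+j}(w).$$
The inner sum has one term when $v_j=v_{j+1}$. Put $(a,b)$ in $\mathcal A_t$ if $\Gamma(a,b)\le n$ and some $\mathbf v$ with $v_1\in a$ and $v_{n+1}\in b$ satisfies
$$Q(\mathbf v)e^{L_t(\mathbf v)}\ge d\,e^{\eta n}.\tag{14}$$

For the true sequence $v_j=V_{t+j}$, the quantity $\log(2Q)+L_t$ is a sum of $n$ i.i.d. integrable terms. Their law does not depend on $t$ or $N$. Each true category contributes mean $C/2$, and each slot has $\frac32$ such categories on average. Each term therefore has mean $2\eta$. The law of large numbers gives condition (a) of Lemma 3 for large $n$.

Now condition on the path, and suppose $\Gamma(a,X_t)>2n+1$. A sequence with $v_1\in a$ and $Q(\mathbf v)>0$ contains no category of $X_{t+1},\ldots,X_{t+n}$. Its labels are independent of the received signal and of each other, so $\mathbb Ee^{L_t(\mathbf v)}=1$.

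The weights $Q(\mathbf v)$ of these sequences sum to one. By Markov's inequality, the expected number satisfying (14) is at most $e^{-\eta n}/d$. Each gives at most $d$ entities $b$, so condition (b) holds. Lemma 3 yields $1+P^*\le(4d)^{2/3}$.

*Part 3.* We may again assume $1+P\le d$. We use the standard soft-covering estimate [23]. With $\ell$ as in (8), and averaging over the labels,
$$\mathbb E_\theta I(Y_t;V_t)\le\mathbb E\log\Big(\frac1d\sum_{x\ni V_t}e^{\ell(\theta_t(x),Y_t)}\Big)\le\mathbb E\log\Big(1+\frac{e^{\ell(\theta_t(X_t),Y_t)}}d\Big)\le1+\log2.$$
The first step replaces the output density by $\psi$. The second is Jensen's inequality over the $d-1$ unsent labels. The third uses $e^{\ell(z,y)}\le(1+P)e^{|y|^2/(1+P)}$.

Lemmas 1 and 2 hold for each draw, with the power of that draw. Average them using concavity of the logarithm, and apply (13). This gives $h\le\frac12C+\frac12(1+\log2)$. By (12), $C\ge\log d-3$. ∎
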